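# A short proof of the symmetry and antisymmetry theorems for pairwise support vector machines

Claude

*Autonomous unpublished manuscript*

## Abstract

When the examples of a classification problem are ordered pairs of objects, the classifier is often required to keep, or to reverse, its output when the two objects are exchanged. Building on (Brunner et al., 2012), it was proved in (Gnecco, 2016) that a soft-margin support vector machine with an order-invariant kernel has an optimal solution with this property if it is trained on both orders of each pair. It was also proved there that this is equivalent to training on one order with a balanced or skew-balanced kernel. We obtain both theorems, at full strength and for both signs, from a single short argument. An optimal solution of the smaller problem is split in halves, and one completion of a square certifies the result. No duality, representer, or uniqueness theorem is invoked. We also recover the companion theorem on the Sequential Minimal Optimization (SMO) algorithm, and extend the equivalence to support vector regression.

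## 1. Introduction

Training a kernel machine amounts to solving an optimization problem, and prior knowledge about the task can often be expressed as a property of its optimal solutions. Learning on pairs provides two basic examples. Whether two objects belong to the same class does not depend on their order (Brunner et al., 2012), whereas a preference between them is reversed together with the order (Herbrich et al., 1998). For an $l_1$-soft margin Support Vector Machine (SVM), either property can be built into the training set or into the kernel. The main results of (Gnecco, 2016), its Theorems 1 and 2, state that the first method works and that the second is equivalent to it.

**Contributions.** We give one self-contained proof of these two theorems. It rests on the observation that the optimality conditions of the problem with both orders are those of the problem with one order, each written twice. Apart from algebra, it uses only the existence of a minimum on a compact set and the sign of a one-sided derivative at a minimum. The following table shows what becomes of each part of the original argument.

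| Ingredient in (Gnecco, 2016) | In the present proof |
|---|---|
| Preliminary averaging lemma, giving a symmetric dual optimum | Not used; its conclusion is a by-product |
| Two maps between the dual problems, two computations with double sums, and a contradiction | One map and one line, formula (10) |
| Representer theorem for two primal problems | One identity, formula (12); the second primal problem never appears |
| Uniqueness theorem of (Burges and Crisp, 2000), and its variant without bias | The square in the same identity |
| Reflection of the interval of optimal biases | Not used; the bias is zero by construction |
| Symmetric case taken from (Brunner et al., 2012) | Included in the same proof |

The argument also determines all the optimal biases in the antisymmetric case. It gives the regression version of the equivalence, which was suggested but not worked out in (Gnecco, 2016), and the preservation of symmetry by SMO, which is Theorem 3 of that work.

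**Related works.** The only earlier proof of the complete statements that we know is the one in (Gnecco, 2016), together with (Brunner et al., 2012). The kernels involved are studied spectrally in (Pahikkala et al., 2015). For kernel regression, where optimality is a linear system, the equivalence between data augmentation and kernel averaging is (Li et al., 2019, Theorem 4.1), and antisymmetric data are treated in (Cheng and Lippl, 2026, Proposition 1).

The closest work in method is (Chen and Zhu, 2023), where dual variables are spread over group orbits and the Karush-Kuhn-Tucker conditions are then verified. That work deals with linear hard-margin classifiers, without bias and with invariant labels. The idea is an instance of symmetric criticality (Palais, 1979). Our choice of the bias in the symmetric case follows (Keerthi et al., 2001), and formula (12) is the usual SVM duality gap. We claim none of these devices as new. The contribution is that, applied in this order, they replace all the ingredients in the table.

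Another familiar route represents the symmetry by an isometry of the feature space, as in (Pal and Savvides, 2015). Once existence and uniqueness of the optimal weight vector are granted, it leads quickly to Theorem 1. To reach Theorem 2 in that way, one must still identify a reduced primal problem and apply duality to both primal problems. The proof below needs none of these steps.

**Organization of the paper.** Sections 2 and 3 fix the notation. Section 4 states the two main theorems, numbered as in (Gnecco, 2016). Section 5 deals with SMO, Section 6 with regression, and Section 7 draws the conclusions. The proofs are collected in the Appendix, whose first item is the entire proof of the main theorems.

## 2. The two constraints

An ordered pair $i=(a,b)$ of distinct objects has a feature vector $X_i=(x_a,x_{ab},\tilde x_{ab},x_b)\in\mathbb R^n$. The reversed pair $\bar i=(b,a)$ has the feature vector $X_{\bar i}=\mathcal TX_i$, where

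$$\mathcal T(x_a,x_{ab},\tilde x_{ab},x_b):=(x_b,x_{ab},-\tilde x_{ab},x_a).$$

We use only the fact that $\mathcal T^2$ is the identity. The letters $X$ and $Z$ denote feature vectors of arbitrary ordered pairs, inside or outside the training set.

Fix $\sigma\in\{1,-1\}$. The condition

$$f(\mathcal TX)=\sigma f(X),\quad\forall X,\tag{1}$$

is called the *symmetry constraint* for $\sigma=1$, and the *antisymmetry constraint* for $\sigma=-1$.

## 3. Preliminaries: order-invariant, balanced, and skew-balanced kernels

Let $\phi$ map feature vectors into a real inner product space $E$, of any dimension. Throughout, the kernel $K^o(X,Z):=\langle\phi(X),\phi(Z)\rangle$ is assumed to be *order-invariant*:

$$K^o(\mathcal TX,\mathcal TZ)=K^o(X,Z).\tag{2}$$

The associated *balanced* kernel ($\sigma=1$) and *skew-balanced* kernel ($\sigma=-1$) are

$$K^\sigma(X,Z):=\tfrac12\big(K^o(X,Z)+\sigma K^o(\mathcal TX,Z)\big).\tag{3}$$

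They are denoted by $K^b$ and $K^s$ in (Gnecco, 2016). Since (2) gives $K^o(\mathcal TX,Z)=K^o(X,\mathcal TZ)$, one has

$$K^\sigma(X,Z)=K^\sigma(Z,X),\qquad K^\sigma(X,\mathcal TZ)=\sigma K^\sigma(X,Z).\tag{4}$$

No kernel matrix is assumed to be invertible.

## 4. The two training methods and their equivalence

### 4.1 Training on both orders of each pair

Let $I$ be a finite nonempty set of ordered pairs of distinct objects, closed under reversal. Its labels $y_i\in\{-1,1\}$ are assumed to satisfy $y_{\bar i}=\sigma y_i$. For $C>0$, the primal training problem, in the variables $w\in E$, $\gamma\in\mathbb R$, $\xi\in\mathbb R^I$, is

$$\begin{aligned}\text{minimize}\quad&P(w,\xi):=\tfrac12\|w\|^2+C\sum_{i\in I}\xi_i,\\ \text{s.t.}\quad&y_i\big(\langle w,\phi(X_i)\rangle+\gamma\big)\ge1-\xi_i,\quad\xi_i\ge0,\quad\forall i\in I.\end{aligned}\tag{5}$$

With $w(\alpha):=\sum_{i\in I}\alpha_iy_i\phi(X_i)$, the dual problem is

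$$\begin{aligned}\text{minimize}\quad&G(\alpha):=\tfrac12\|w(\alpha)\|^2-\sum_{i\in I}\alpha_i,\\ \text{s.t.}\quad&\alpha\in[0,C]^I,\quad\sum_{i\in I}y_i\alpha_i=0.\end{aligned}\tag{6}$$

An optimal solution $(w^\circ,\gamma^\circ,\xi^\circ)$ of (5) defines the classifier $f^\circ(X):=\operatorname{sgn}(\langle w^\circ,\phi(X)\rangle+\gamma^\circ)$, where $\operatorname{sgn}(0):=0$.

**Theorem 1** *Under the assumptions above:*

*(a) if $\sigma=1$, the classifier of every optimal solution of (5) satisfies the symmetry constraint;*

*(b) if $\sigma=-1$, problem (5) has an optimal solution with $\gamma^\circ=0$, and its classifier satisfies the antisymmetry constraint.*

### 4.2 Training on one order with a balanced/skew-balanced kernel

Let $J\subset I$ contain exactly one element of each set $\{i,\bar i\}$, $i\in I$. The *reduced problem* is

$$\begin{aligned}\text{minimize}\quad&H(\beta):=\tfrac12\sum_{j,k\in J}\beta_j\beta_ky_jy_kK^\sigma(X_j,X_k)-\sum_{j\in J}\beta_j,\\ \text{s.t.}\quad&\beta\in[0,2C]^J,\quad(1+\sigma)\sum_{j\in J}y_j\beta_j=0.\end{aligned}\tag{7}$$

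For $\sigma=1$, this is problem (20) of (Gnecco, 2016). For $\sigma=-1$, the equality constraint is void, and it is problem (22) of that work. We call *splitting* of $\beta\in\mathbb R^J$ the vector $\alpha\in\mathbb R^I$ with $\alpha_j=\alpha_{\bar j}=\beta_j/2$ for all $j\in J$.

**Theorem 2** *For either value of $\sigma$, problems (5), (6), and (7) have optimal solutions. For any such solutions $(w^\circ,\gamma^\circ,\xi^\circ)$, $\alpha^\circ$, and $\beta^\circ$:*

*(a) for every $X$,*

$$\langle w^\circ,\phi(X)\rangle=\sum_{i\in I}\alpha_i^\circ y_iK^o(X_i,X)=\sum_{j\in J}\beta_j^\circ y_jK^\sigma(X_j,X);\tag{8}$$

*(b) $G(\alpha^\circ)=H(\beta^\circ)$;*

*(c) the splitting of $\beta^\circ$ is optimal for (6).*

Parts (a) and (b) form (Gnecco, 2016, Theorem 2), while part (c) implies Lemma 1 of that work.

**Remark 1** For $\sigma=-1$, let $g(X)$ be the common value in (8). Then the optimal biases in (5) are exactly the numbers $\gamma$ with $|\gamma|\le\min_{j\in J}|y_jg(X_j)-1|$. In particular, every optimal classifier is antisymmetric as soon as $y_jg(X_j)=1$ for one training pair.

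## 5. Symmetry preservation by the Sequential Minimal Optimization algorithm

Consider the SMO algorithm (Platt, 1999) with the selection rule of (Keerthi et al., 2001). In the variables $z_i:=y_i\alpha_i$, the constraints of (6) say that each $z_i$ lies in an interval, and that $\sum_iz_i=0$. Let $d_i:=\partial G/\partial z_i$. Let $U$ (respectively, $D$) be the set of indices for which $z_i$ can be raised (respectively, lowered) within its interval. Each iteration selects

$$i\in\operatorname*{argmin}_{l\in U}d_l,\qquad k\in\operatorname*{argmax}_{l\in D}d_l,$$

which is rule (26) of (Gnecco, 2016). If $d_i<d_k$, it raises $z_i$ and lowers $z_k$ by the common feasible amount that minimizes $G$. Otherwise, or if $U$ or $D$ is empty, the algorithm stops, and the sequence of iterates is continued as a constant.

For $\sigma=1$, the algorithm also applies to (7). Indeed, (7) then has the form (6), with the bound $2C$ and the feature map $\frac12(\phi(X)+\phi(\mathcal TX))$.

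**Theorem 3** *Let the algorithm start from a feasible point.*

*(a) Let $\sigma=1$, and let it be applied to (7). The splittings $\alpha^{(t)}$ of its iterates are feasible for (6), and satisfy $\alpha^{(t)}_{\bar i}=\alpha^{(t)}_i$ for all $i$ and $t$.*

*(b) Let $\sigma=-1$, and let it be applied to (6), with $\alpha^{(0)}_{\bar i}=\alpha^{(0)}_i$ for all $i$. The selections can be made so that $\alpha^{(t)}_{\bar i}=\alpha^{(t)}_i$ for all $i$ and $t$.*

*In both cases, $\alpha^{(t)}$ converges to an optimal solution of (6).*

For the last assertion, (Gnecco, 2016) refers to (Lin, 2001, 2002), where every limit point is shown to be optimal. Since (6) can have many optimal solutions, we include a proof that the whole sequence converges. This fact has nothing to do with symmetry, and plays no role in Theorems 1 and 2.

**Proposition 1** *For any problem of the form (6), with arbitrary labels in $\{-1,1\}$ and arbitrary feature map, the SMO iterates converge to an optimal solution, whatever the feasible starting point and the tie-breaking.*

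## 6. Extension to support vector regression

Let the pairs have real targets $u_i$ with $u_{\bar i}=\sigma u_i$, and let $\varepsilon>0$. The constraints of regression with the linear $\varepsilon$-insensitive loss can be written as

$$\eta\big(\langle w,\phi(X_i)\rangle+\gamma\big)\ge p_{(i,\eta)}-\xi_{(i,\eta)},\qquad\xi_{(i,\eta)}\ge0,\qquad p_{(i,\eta)}:=\eta u_i-\varepsilon,$$

for $i\in I$ and $\eta=\pm1$. Thus the regression problem is (5) on the index set $I\times\{\pm1\}$, with $X_{(i,\eta)}:=X_i$, $y_{(i,\eta)}:=\eta$, and the thresholds $p_{(i,\eta)}$ in place of $1$. Its dual is (6) with the linear term $-\sum_lp_l\alpha_l$. Define its reduced problem as (7) on $J\times\{\pm1\}$, with the linear term $-\sum_lp_l\beta_l$.

**Corollary 1** *Theorems 1 and 2 hold for these three problems, with the reversal $(i,\eta)\mapsto(\bar i,\sigma\eta)$ and the regression function $f^\circ(X):=\langle w^\circ,\phi(X)\rangle+\gamma^\circ$.*

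## 7. Conclusions

The symmetry or antisymmetry of the trained machine and the equivalence of the two training methods follow from one construction. The simplification comes from starting with the reduced problem, whose kernel expansions satisfy (1) automatically. It then remains to certify a single candidate for the full problem, and the identity that certifies it also shows that every optimal solution has the same weight vector.

## Appendix: Proofs

**Proof of Theorems 1 and 2.** The feasible set of (7) is compact and contains $0$. Let $\beta$ be any optimal solution, and let $\alpha$ be its splitting.

*Step 1: splitting.* The vector $\alpha$ is feasible for (6), because $\alpha\in[0,C]^I$ and $\sum_Iy_i\alpha_i=\frac{1+\sigma}2\sum_Jy_j\beta_j=0$. Grouping each $j$ with $\bar j$, and using (3) and (4), one gets

$$g(X):=\langle w(\alpha),\phi(X)\rangle=\sum_{j\in J}\beta_jy_jK^\sigma(X_j,X),\qquad g(\mathcal TX)=\sigma g(X).\tag{9}$$

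So $y_ig(X_i)$ takes the same value at $i=j$ and at $i=\bar j$, whence

$$G(\alpha)=\sum_{i\in I}\alpha_i\big(\tfrac12y_ig(X_i)-1\big)=\sum_{j\in J}\beta_j\big(\tfrac12y_jg(X_j)-1\big)=H(\beta).\tag{10}$$

*Step 2: the bias.* We find $\gamma^*$, equal to $0$ if $\sigma=-1$, for which the numbers $m_i:=y_i(g(X_i)+\gamma^*)-1$ satisfy

$$\alpha_i<C\ \Rightarrow\ m_i\ge0,\qquad\alpha_i>0\ \Rightarrow\ m_i\le0,\qquad\forall i\in I.\tag{11}$$

For such a $\gamma^*$ one has $m_{\bar j}=m_j$, so it suffices to check (11) on $J$. By (4) and (9), $\partial H/\partial\beta_j=y_jg(X_j)-1$.

- If $\sigma=-1$, then $m_j=\partial H/\partial\beta_j$, and (11) holds because $\beta$ minimizes $H$ on the box $[0,2C]^J$.
- If $\sigma=1$, put $z_j:=y_j\beta_j$ and $d_j:=\partial H/\partial z_j$. Whenever $z_j$ can be raised and $z_k$ lowered within the box, one has $d_j\ge d_k$, since otherwise a small transfer from $z_k$ to $z_j$ would be feasible and would decrease $H$. Hence, for some $\gamma^*$, the number $d_j+\gamma^*$ is nonnegative whenever $z_j$ can be raised, and nonpositive whenever $z_j$ can be lowered. As $m_j=y_j(d_j+\gamma^*)$, this is (11).

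*Step 3: completing the square.* Let $(w,\gamma,\xi)$ be feasible for (5), and $\alpha'$ for (6). Expanding the right-hand side and using $\sum_Iy_i\alpha_i'=0$, one checks that

$$\begin{aligned}P(w,\xi)+G(\alpha')={}&\tfrac12\|w-w(\alpha')\|^2+\sum_{i\in I}(C-\alpha_i')\xi_i\\&+\sum_{i\in I}\alpha_i'\Big[y_i\big(\langle w,\phi(X_i)\rangle+\gamma\big)-1+\xi_i\Big].\end{aligned}\tag{12}$$

Every term on the right is nonnegative. Take $\alpha'=\alpha$ and the feasible point $w=w(\alpha)$, $\gamma=\gamma^*$, $\xi_i=\max(0,-m_i)$. The bracket then equals $\max(0,m_i)$, and every term vanishes by (11). Therefore this point is optimal for (5), $\alpha$ is optimal for (6), and $\min P+\min G=0$.

It follows that the square in (12) vanishes at every pair of optimal solutions, so that $w^\circ=w(\alpha^\circ)=w(\alpha)$. Now (9) and (10) give Theorem 2. Moreover, $f^\circ=\operatorname{sgn}(g+\gamma^\circ)$. By (9), this function satisfies (1) for every $\gamma^\circ$ if $\sigma=1$, and for the optimal bias $\gamma^*=0$ if $\sigma=-1$. This is Theorem 1. ∎

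**Proof of Remark 1.** By (12), a bias $\gamma$ is optimal if and only if (11) holds with $\gamma$ in place of $\gamma^*$. Put $F_j:=y_jg(X_j)-1$. For $\sigma=-1$, the numbers $m_j$ and $m_{\bar j}$ become $F_j\pm\gamma$. So (11) requires $F_j\ge|\gamma|$ if $\beta_j<2C$, and $-F_j\ge|\gamma|$ if $\beta_j>0$. At least one of these cases occurs for each $j$, and the requirements hold at $\gamma=0$. Hence they amount to $|\gamma|\le|F_j|$ for all $j$. ∎

**Proof of Theorem 3.** Step 1 above uses only the feasibility of $\beta$.

(a) Splitting is continuous and produces symmetric vectors. It preserves feasibility by Step 1, and optimality by Theorem 2 (c). So the claim follows from Proposition 1.

(b) A symmetric feasible $\alpha$ is the splitting of a feasible $\beta$, so (9) shows that $d_i=g(X_i)-y_i$ satisfies $d_{\bar i}=-d_i$. Also $z_{\bar i}=-z_i$, and these two variables range over opposite intervals, so $i\in U$ if and only if $\bar i\in D$. Thus, if $i$ minimizes $d$ over $U$, one may select $k=\bar i$. Raising $z_i$ and lowering $z_{\bar i}$ by the same amount preserves $z_{\bar i}=-z_i$, that is, $\alpha_{\bar i}=\alpha_i$. Induction and Proposition 1 complete the proof. ∎

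**Proof of Proposition 1.** We combine an error bound, in the manner of (Luo and Tseng, 1993), with Łojasiewicz's finite-length argument (see Absil et al., 2005) and a counting argument modeled on (Lin, 2001). We use the following theorem of (Hoffman, 1952): if a finite system of linear equations and non-strict inequalities is solvable, then the distance of any point from its solution set is at most a constant, independent of the point, times the largest violation at that point.

Let $v(\alpha):=\max(0,\max_Dd-\min_Ud)$, with $v(\alpha):=0$ if $U$ or $D$ is empty. For feasible $\alpha$ and $\alpha'$, the differences $z_l'-z_l$ sum to zero, are positive only on $U$, and are negative only on $D$. By convexity,

$$G(\alpha)-G(\alpha')\le-\sum_ld_l(z_l'-z_l)\le\tfrac12v(\alpha)\|\alpha'-\alpha\|_1.\tag{13}$$

So the algorithm stops only at an optimal solution. Assume that it never stops.

Fix an optimal $\alpha^\circ$. On the feasible set,

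$$\Delta(\alpha):=G(\alpha)-G(\alpha^\circ)=\ell(\alpha)+\tfrac12\|w(\alpha)-w(\alpha^\circ)\|^2,$$

where $\ell(\alpha):=\nabla G(\alpha^\circ)\cdot(\alpha-\alpha^\circ)\ge0$. The optimal solutions are therefore the feasible solutions of $\ell(\alpha)=0$ and $w(\alpha)=w(\alpha^\circ)$. This is a finite linear system, because $w(\cdot)$ has finite-dimensional range. At a feasible point, its violations are at most $\Delta$ and $\sqrt{2\Delta}$, and $\Delta$ is bounded. By Hoffman's theorem, there is $\kappa>0$ such that each feasible $\alpha$ is within $l_1$-distance $2\kappa\sqrt{\Delta(\alpha)}$ of an optimal solution. Then (13) gives

$$\sqrt{\Delta(\alpha)}\le\kappa\,v(\alpha).\tag{14}$$

Let the subscript $t$ refer to the iterate $\alpha^{(t)}$. A step of size $\tau$ on the selected indices $i,k$ changes $G$ by $-v_t\tau+\frac12q_t\tau^2$, where $q_t:=\|\phi(X_i)-\phi(X_k)\|^2$. The chosen step $\tau_t>0$ satisfies $q_t\tau_t\le v_t$, with equality unless $i$ leaves $U$ or $k$ leaves $D$. Hence $\Delta_t-\Delta_{t+1}\ge\frac12v_t\tau_t>0$, and (14) yields

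$$\tau_t\le2\kappa\,\frac{\Delta_t-\Delta_{t+1}}{\sqrt{\Delta_t}}\le4\kappa\big(\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}}\big).$$

Thus $\sum_t\tau_t<\infty$, and the iterates converge.

Suppose that the limit is not optimal. By (14), $v_t$ is bounded away from $0$, while $q_t\tau_t\to0$. So, eventually, every step removes $i$ from $U$ or $k$ from $D$. Let $d^\infty$ be the limit of the vectors $d$, and put $\lambda_t:=\min_{U_t}d^\infty$ and $\mu_t:=\max_{D_t}d^\infty$. For large $t$, every strict inequality between components of $d^\infty$ also holds for $d$. Since $v_t$ is bounded away from $0$, the selected indices eventually satisfy

$$d_i^\infty=\lambda_t<\mu_t=d_k^\infty.$$

A step can add only $k$ to $U$, and only $i$ to $D$. Hence $\lambda_t$ is eventually nondecreasing and $\mu_t$ nonincreasing. As they take finitely many values, they become constants $\lambda<\mu$. From then on, the nonnegative integer

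$$\#\{l\in U_t:d_l^\infty=\lambda\}+\#\{l\in D_t:d_l^\infty=\mu\}$$

decreases at every step, which is impossible. ∎

**Proof of Corollary 1.** Of the reversal, the proof of Theorems 1 and 2 uses only that it is an involution without fixed points, with $X_{\bar i}=\mathcal TX_i$ and $y_{\bar i}=\sigma y_i$. That proof remains valid for thresholds with $p_{\bar i}=p_i$: one replaces the term $-1$ by $-p_i$ (or $-p_j$) in (10), in $m_i$, in $\partial H/\partial\beta_j$, and in (12). The map $(i,\eta)\mapsto(\bar i,\sigma\eta)$ is such an involution, and $J\times\{\pm1\}$ meets each of its orbits once. Finally, $p_{(\bar i,\sigma\eta)}=\sigma^2\eta u_i-\varepsilon=p_{(i,\eta)}$. ∎

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16:531–547, 2005.

C. Brunner, A. Fischer, K. Luig, and T. Thies. Pairwise support vector machines and their application to large scale problems. *Journal of Machine Learning Research*, 13:2279–2292, 2012.

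C. J. C. Burges and D. J. Crisp. Uniqueness of the SVM solution. In *Advances in Neural Information Processing Systems 12*, 2000.

Z. Chen and W. Zhu. On the implicit bias of linear equivariant steerable networks. arXiv:2303.04198, 2023.

L. Cheng and S. Lippl. A mathematical theory of balancing relational generalization and memorization. arXiv:2605.22972, 2026.

G. Gnecco. Symmetric and antisymmetric properties of solutions to kernel-based machine learning problems. arXiv:1606.08501, 2016.

R. Herbrich, T. Graepel, P. Bollmann-Sdorra, and K. Obermayer. Learning preference relations for information retrieval. In *AAAI/ICML Workshop on Learning for Text Categorization*, 1998.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

S. S. Keerthi, S. K. Shevade, C. Bhattacharyya, and K. R. K. Murthy. Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Computation*, 13:637–649, 2001.

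Z. Li, R. Wang, D. Yu, S. S. Du, W. Hu, R. Salakhutdinov, and S. Arora. Enhanced convolutional neural tangent kernels. arXiv:1911.00809, 2019.

C.-J. Lin. On the convergence of the decomposition method for support vector machines. *IEEE Transactions on Neural Networks*, 12:1288–1298, 2001.

C.-J. Lin. Asymptotic convergence of an SMO algorithm without any assumptions. *IEEE Transactions on Neural Networks*, 13:248–250, 2002.

Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research*, 46:157–178, 1993.

T. Pahikkala, M. Viljanen, A. Airola, and W. Waegeman. Spectral analysis of symmetric and anti-symmetric pairwise kernels. arXiv:1506.05950, 2015.

D. K. Pal and M. Savvides. Unitary-group invariant kernels and features from transformed unlabeled data. arXiv:1511.05943, 2015.

R. S. Palais. The principle of symmetric criticality. *Communications in Mathematical Physics*, 69:19–30, 1979.

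J. C. Platt. Fast training of support vector machines using sequential minimal optimization. In *Advances in Kernel Methods: Support Vector Learning*. MIT Press, 1999.
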